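\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On Unequal Risk Aversion in Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether risk aversion still raises first-price revenue when bidders are not equally risk averse. There are $n$ bidders with independent private values from a common bounded distribution $F$. Suppose first that their concave utility functions are commonly known. If $1/F$ is convex, as it is when $F$ is log-concave, then every first-price equilibrium raises at least the second-price revenue. Under the same condition, revenue weakly rises when bidders with a common CRRA utility become more risk averse in arbitrary, different ways. For other distributions risk aversion can lower revenue, but never below $1-1/n$ times the second-price revenue, and this factor is sharp. If $F$ is concave above the reserve price, the first-price auction is weakly superior even when utility functions are private information and asymmetrically distributed.
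\end{abstract}

\maketitle

\noindent\textbf{\textit{JEL Classifications:}} D44; D81

\section{Introduction}

A seller who faces risk-averse bidders with independent private values is usually advised to run a first-price auction. Risk aversion leaves second-price bids alone and pushes first-price bids up, so it breaks revenue equivalence in a known direction.\footnote{See \citet{holt}, \citet{harrisraviv}, \citet{rileysamuelson} and \citet{maskinriley84}.} The theorems behind this advice assume that bidders are alike, and this assumption covers their attitudes toward risk as well as their values. Either all bidders have the same utility function, or they draw their utility functions from the same distribution and play a symmetric equilibrium.\footnote{\citet{cox} study privately drawn coefficients of relative risk aversion. The most general ranking we know of is that of \citet{chegale}, who allow multidimensional types, atoms, financial constraints and non-expected utility, with bidders who are symmetric \textit{ex ante}.}

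Yet a large firm and a small one need not view risk in the same way, and each may know this about the other. In procurement data, \citet{aryal} estimate coefficients of relative risk aversion of about $0.2$ for the most frequent bidder and $0.8$ to $0.9$ for the rest.\footnote{They build on the identification argument of \citet{campo} and appeal to the symmetric theory when comparing formats. Their bidders also differ in costs, which we do not allow. \citet{marechal} study first-price bidding with unequal risk attitudes in a parametric model, and \citet{andreyanov} derive optimal auctions for a mix of risk-neutral bidders and bidders with non-expected-utility preferences.} Once bidders differ, the good may be misallocated, the equilibrium rarely has a closed form, and one bidder may respond to another's risk aversion by bidding less. Asymmetry in values is known to upset revenue rankings.\footnote{See \citet{maskinriley00} and \citet{kirkegaard}.} Does the classic advice survive asymmetry in risk aversion itself?

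Our starting point is an observation of \citet{pw}: with known values, the higher of two first-price bids is \emph{safer}. A bidder who prefers it continues to prefer it if she becomes more risk averse, whatever her beliefs. They deduce that a common increase in risk aversion raises bids in symmetric equilibria. But the observation itself makes no use of symmetry. Read backward, it says that if a bidder does not want to raise her bid, then a less risk-averse bidder in her position would not want to either. Hence all equilibria, for all profiles of concave utilities, satisfy one system of inequalities in which those utilities do not appear. We bound revenue using only such inequalities. Throughout, values are bounded, independent and identically distributed according to $F$.

Our main result concerns commonly known utilities. If $1/F$ is convex, then every equilibrium of the first-price auction raises at least as much as the second-price auction, for any number of bidders and any profile of concave utilities. The condition says that $x+F(x)/f(x)$ is nondecreasing, and it holds for every log-concave distribution. The ranking is a special case of a comparative static: starting from any common utility $x^\rho$ with $0<\rho\le1$, revenue weakly rises when some or all bidders become more risk averse, however unevenly (Theorem~\ref{thm:main}).

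The symmetric theory needs no condition on the shape of $F$. We show that some condition is needed here. With two-point values, or smooth approximations of them, making one of two bidders risk averse pushes first-price revenue \emph{below} second-price revenue. The damage is nonetheless limited. For every $F$, when bidders with a common utility become more risk averse in commonly known ways, the new price stochastically dominates the highest of $n-1$ of the old bids (Theorem~\ref{thm:onebid}). The seller thus keeps at least a fraction $1-1/n$ of her revenue, and this fraction is the best possible for every $n$.

Finally, we let utility functions be private information, arbitrarily correlated with the bidder's own value and distributed differently for different bidders. Bids then need not increase with values. Even so, the first-price auction is weakly superior whenever $F$ is concave above the reserve price (Theorem~\ref{thm:private}). To our knowledge, these are the first rankings of the two formats that hold for arbitrary asymmetric profiles of concave utilities.

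The proofs borrow two further ideas. Bounding first-price revenue through upward deviations alone is the approach of \citet{bbm}, who vary information rather than preferences. One step also uses the fact that the efficient allocation maximizes the expectation of a monotone virtual value \citep{myerson,border}. The new step is to follow, at each bid, whichever bidder is least aggressive there. When $1/F$ is convex, her incentive constraint recovers all the revenue that misallocation can lose.

\section{Auxiliary Results}\label{sec:aux}

We begin with a single bidder. A \emph{utility} is a continuous, strictly increasing $u\colon\mathbb R\to\mathbb R$ with $u(0)=0$ that is concave on $\mathbb R_+$. Utility $\hat u$ is \emph{more risk averse} than $u$ if $\hat u=\phi\circ u$ on $\mathbb R_+$ for some concave $\phi$, and \emph{strictly} so if $\phi$ is strictly concave. Every utility is more risk averse than $u(x)=x$. Formulas such as $u(x)=x^\rho$ refer to $x\ge0$.

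A \emph{menu} is a pair $(b,w)$ of continuous, nondecreasing, nonnegative functions on an interval $[0,T]$. At \emph{position} $t$, the bidder bids $b(t)$ and wins with probability $w(t)$.

\begin{definition}
Value $c\ge0$ is \emph{$u$-content} at position $s$ of the menu $(b,w)$ if
\[
w(s)\,u\big((c-b(s))_+\big)\ \ge\ w(t)\,u\big((c-b(t))_+\big)\qquad\text{for all }t\ge s .
\]
\end{definition}

A content bidder does not want to bid more, though she may want to bid less. Part (i) of the next lemma is the safety of higher bids in the known-values environment of \citet{pw}, stated in the form we need. The safety relation is due to \citet{safety}.

\begin{lemma}\label{lem:content}
Fix a menu.
\begin{enumerate}
\item[(i)] If $\hat u$ is more risk averse than $u$ and $c$ is $\hat u$-content at $s$, then $c$ is $u$-content at $s$.
\item[(ii)] If $c$ is $u$-content at $s$, so is every lower value.
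\item[(iii)] The set of pairs $(c,s)$ such that $c$ is $u$-content at $s$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
Only positions $t$ at which the value exceeds $b(t)$ matter. Part (i) holds because $u/\hat u$ is nondecreasing on $(0,\infty)$. Next, $\log u$ is strictly concave on $(0,\infty)$, so for bids $b<b'$,
\begin{equation}\label{eq:sc}
c\mapsto \frac{u(c-b')}{u(c-b)}\quad\text{is strictly increasing on }(b',\infty).
\end{equation}
This gives (ii). Part (iii) follows from continuity.
\end{proof}

Contentment bounds from below the speed at which bids rise along a menu.

\begin{lemma}\label{lem:chain}
Let $u(x)=x^{1/k}$ with $k\ge1$, and let $\gamma\colon[s,t]\to\mathbb R_+$ be bounded and measurable. Suppose that for each $t'\in[s,t]$, every value $c<\gamma(t')$ is $u$-content at some position in $[s,t']$. Then
\[
\int_s^t d(bw^k)\ \ge\ \int_s^t\gamma\,dw^k .
\]
\end{lemma}

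\begin{proof}
If $c$ is $u$-content at $s'$ and $t'\ge s'$, then
\[
b(t')w(t')^k-b(s')w(s')^k\ \ge\ c\,\big(w(t')^k-w(s')^k\big).
\]
For $c>b(t')$ this is the definition raised to the power $k$. For $c\le b(t')$ it follows from $b(s')\le b(t')$.

Fix $\varepsilon>0$ and an integer $J>\sup\gamma/\varepsilon$. For $0\le j<J$, let $s_j$ be the first position in $[s,t]$ at which $j\varepsilon$ is content, or $t$ if there is none. Put $s_J=t$. By Lemma~\ref{lem:content} these positions are well defined and $s=s_0\le\dots\le s_J$. By hypothesis, $\gamma\le(j+1)\varepsilon$ on $[s_j,s_{j+1})$. Apply the display with $c=j\varepsilon$ on each of these intervals and sum. This gives $\int_s^t d(bw^k)\ge\int_s^t(\gamma-\varepsilon)\,dw^k$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Bidding and Unequal Risk Aversion}\label{sec:model}

There are $n\ge2$ bidders. Their values $V_1,\dots,V_n$ are independent draws from a distribution $F$ whose support has minimum $\underline v\ge0$ and maximum $\bar v<\infty$. Atoms and gaps are allowed. The reserve price is $r\in[\underline v,\bar v)$. In the first-price auction, each bidder abstains or bids at least $r$, and ties are broken uniformly. Bidder $i$ obtains $u_i(V_i-b)$ if she wins with bid $b$, and $0$ otherwise.

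We say that risk attitudes are \emph{known} if $u_1,\dots,u_n$ are fixed, commonly known utilities. They are \emph{private} if each bidder privately observes a random pair $(V_i,u_i)$. These pairs are independent across bidders, and their distributions are unrestricted except that $V_i\sim F$. Known attitudes are a special case of private ones. An \emph{equilibrium} is any Bayes-Nash equilibrium, pure or mixed, and $R^{I}$ is its expected revenue. We write $R^{II}$ for the expected revenue of the second-price auction with reserve $r$ when bidders with $V_i>r$ bid their values and the others abstain. It does not depend on utilities.

From here on we measure values and bids net of the reserve. Let $Y_i\coloneqq(V_i-r)_+$, and let $v$ be the left-continuous quantile function of $Y_i$. Then $v(0)=v(0+)=0$, and $v(q)>0$ if and only if $q>F(r)$.

\subsection{The Symmetric Benchmark}

We compare equilibria with the usual symmetric equilibrium under a common utility $u$, written as a function of the bidder's quantile. We need only the following properties of it.

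\begin{definition}
A \emph{$u$-benchmark} is a continuous, nondecreasing $\beta\colon[0,1]\to\mathbb R_+$ with $\beta=0$ where $v=0$, $\beta<v$ where $v>0$, and
\begin{equation}\label{eq:bench}
q^{n-1}u\big(v(q)-\beta(q)\big)\ \ge\ x^{n-1}u\big(v(q)-\beta(x)\big)\qquad\text{for all }x\le q .
\end{equation}
Quantile $q$ bids $r+\beta(q)$ if $v(q)>0$ and abstains otherwise, so revenue is
\[
R(\beta)\coloneqq r\big(1-F(r)^n\big)+\int_0^1\beta(q)\,dq^n .
\]
\end{definition}

For the CRRA utility $u(x)=x^\rho$ with $0<\rho\le1$, the symmetric equilibrium is
\[
\beta_\rho(q)=q^{-a}\int_0^q v(x)\,dx^a,\qquad a\coloneqq\frac{n-1}{\rho},
\]
and it is a $u$-benchmark. Revenue equivalence gives $R(\beta_1)=R^{II}$.

\subsection{Equilibria as Menus}

Fix an equilibrium. No one bids above $\bar v$, since otherwise some bidder would win at a loss with positive probability. Code abstention as the action $-1$, and let $G_i$ be the distribution function of bidder $i$'s action $\alpha\in[-1,\bar v-r]$. Break ties by independent uniform draws $e\in[0,1]$, and set
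\[
q_i\coloneqq(1-e)\,G_i(\alpha-)+e\,G_i(\alpha),\qquad b\coloneqq\alpha_+,\qquad t\coloneqq1+\alpha+\sum_i q_i .
\]
As $(\alpha,e)$ increases lexicographically, $t$ sweeps out an interval $[0,T]$. Both $b$ and $q_i$ are nondecreasing, $1$-Lipschitz functions of $t$, with $b(0)=q_i(0)=0$ and $q_i(T)=1$. Bidder $i$'s action and draw give her a random position $\tau_i$ whose distribution function is $q_i$. Define
\[
W_i\coloneqq\prod_{j\ne i}q_j,\qquad H\coloneqq\prod_j q_j,\qquad M\coloneqq\max_i q_i,\qquad W\coloneqq\min_i W_i .
\]
Bidder $i$ faces the menu $(b,W_i)$. At each position, $M$ and $W$ are the quantile and the winning probability of the least aggressive bidder. Note that
\[
H=MW,\qquad W\le M^{n-1},\qquad\sum_i q_i\,dW_i=(n-1)\,dH .
\]
Let $K_i\coloneqq\{0\}\cup\operatorname{supp}dq_i$ and $K\coloneqq\{0\}\cup\operatorname{supp}dM$, and let $s_m$ be the first position at which $M=m$.

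If the good goes unsold with positive probability, then bidding the reserve wins with positive probability, so no bidder with $V_i>r$ abstains. Hence the probability of no sale is at most $F(r)^n$, and
\begin{equation}\label{eq:rev}
R^I\ \ge\ r\big(1-F(r)^n\big)+\int_0^T b\,dH .
\end{equation}

\begin{proposition}\label{prop:content}
In every equilibrium, the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $Y_i$ is $u_i$-content at position $\tau_i$ of $(b,W_i)$.
\item[(ii)] If risk attitudes are known, $v(q_i(s))$ is $u_i$-content at each position $s\in K_i$ of $(b,W_i)$.
\item[(iii)] If risk attitudes are known and every $u_i$ is more risk averse than $u$, then $v(M(s))$ is $u$-content at each position $s\in K$ of $(b,W)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:content}. In part (iii), the identity of the least aggressive bidder may change any number of times along the menu. Safety lets us treat these bidders as a single bidder with utility $u$.

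\begin{corollary}\label{cor:ineq}
Let risk attitudes be known, and let every $u_i$ be more risk averse than $x^{1/k}$, where $k\ge1$. Then for $t\ge s$,
\begin{align}
\int_s^t d(bW_i^k)&\ge\int_s^t v(q_i)\,dW_i^k &&\text{if }s\in K_i,\label{eq:each}\\
\int_s^t d(bW^k)&\ge\int_s^t v(M)\,dW^k &&\text{if }s\in K.\label{eq:least}
\end{align}
If risk attitudes are private, \eqref{eq:each} holds with $k=1$ and $s=0$.
\end{corollary}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:chain}, using Proposition~\ref{prop:content} and Lemma~\ref{lem:content}. For \eqref{eq:each}, the last point $s'$ of $K_i$ in $[s,t']$ has $q_i(s')=q_i(t')$, so $v(q_i(t'))$ is content there. The same argument gives \eqref{eq:least}. With private attitudes, $c<v(q_i(t'))$ implies $\mathbb P(Y_i\le c)<q_i(t')=\mathbb P(\tau_i\le t')$. So with positive probability $Y_i>c$ and $\tau_i\le t'$, and then $c$ is content at $\tau_i$ under risk neutrality.
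\end{proof}

\section{Equilibrium Analysis: Known Risk Attitudes}\label{sec:known}

We now state the main result.

\begin{theorem}\label{thm:main}
Let risk attitudes be known, and let $1/F$ be convex on $(r,\bar v]$. Suppose that every $u_i$ is more risk averse than $x^\rho$, where $0<\rho\le1$. Then in every equilibrium,
\[
R^I\ \ge\ R(\beta_\rho).
\]
The inequality is strict if some $u_i$ is strictly more risk averse than $x^\rho$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

Taking $\rho=1$ ranks the two formats.

\begin{corollary}\label{cor:rank}
Let risk attitudes be known, and let $1/F$ be convex on $(r,\bar v]$. Then $R^I\ge R^{II}$ for every profile of utilities and every equilibrium. The inequality is strict if some $u_i$ is strictly concave on $\mathbb R_+$.
\end{corollary}

When $F$ has a positive, differentiable density $f$, convexity of $1/F$ means that $x+F(x)/f(x)$ is nondecreasing. As $1/F=e^{-\log F}$, it holds whenever $F$ is log-concave. This covers all log-concave densities, all nonincreasing densities, power distributions, and lognormal distributions truncated above \citep[see][]{bagnoli}.

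Here is the idea of the proof when $\rho=1$. Measure the symmetry of play by $\theta\coloneqq H/M^n\in[0,1]$, which equals one exactly when all the $q_i$ agree. Net revenue can be split as
\[
\int b\,dH=\int\frac{1-M}{M}\sum_i q_i\,d(bW_i)\ +\ \int\log\frac1\theta\ d(bW).
\]
We bound the first term with the bidders' individual constraints \eqref{eq:each}. Under symmetric play, this bound is the second-price revenue. Under asymmetric play it can fall short, but convexity of $1/F$ limits the shortfall to $\int v(M)(1-\theta)\,dM^{n-1}$. The second term is present only under asymmetric play. The least aggressive bidder has the highest value among those at a given bid, so bids must rise quickly to keep her from moving up. Her constraint \eqref{eq:least} shows that the second term covers the shortfall.

\subsection{Arbitrary Value Distributions}

With no restriction on $F$, and with any common utility as the starting point, greater risk aversion costs the seller at most one bid. We count an abstention as a bid of zero and a failure to sell as a price of zero.

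\begin{theorem}\label{thm:onebid}
Let risk attitudes be known, let every $u_i$ be more risk averse than $u$, and let $\beta$ be a $u$-benchmark. In every equilibrium, the price first-order stochastically dominates the highest of $n-1$ independent benchmark bids. Consequently,
\[
R^I\ \ge\ \Big(1-\frac1n\Big)R(\beta).
\]
In particular, $R^I\ge(1-1/n)R^{II}$ for every profile of known utilities.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:onebid}.
\end{proof}

Risk-neutral bids increase with $n$, so we obtain a comparison in the manner of \citet{bulow}.

\begin{corollary}
For every $F$, a first-price auction with $n+1$ bidders whose risk attitudes are known raises at least as much as a second-price auction with $n$ bidders and the same reserve.
\end{corollary}

The seller really can lose a bid. Let $r=0$, and let each value be $0$ with probability $p\in(0,1)$ and $1$ otherwise. Define
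\[
G(b)\coloneqq p\,(1-b)^{-1/(n-1)}\qquad\text{for }0\le b\le1-p^{n-1}.
\]

\begin{proposition}\label{prop:example}
In this environment, let bidder $1$ be risk neutral and let the others have utility $x^\lambda$, where $\lambda=(n-2+\eta)/(n-1)>0$ and $\eta\in[0,1]$. There is an equilibrium with price distribution $G^{\,n-1+\eta}$. In it, $R^I<R^{II}$ whenever $\eta<1$, and
\[
\lim_{p\uparrow1}\frac{R^I}{R^{II}}=\frac{n-1+\eta}{n}.
\]
Hence the factor $1-1/n$ in Theorem~\ref{thm:onebid} cannot be improved for any $n$.
\end{proposition}

\begin{proof}
Let bidders with value $0$ abstain. Let those with value $1$ randomize so that $G_1=G^\eta$ and $G_j=G$ for $j\ge2$. Only bidder $1$ can have an atom at the bid $0$. With value $1$, a bid $b\in[0,1-p^{n-1}]$ gives her $G(b)^{n-1}(1-b)=p^{n-1}$. A positive bid in this range gives any other bidder with value $1$
\[
G(b)^{n-2+\eta}(1-b)^\lambda=p^{(n-1)\lambda},
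\]
and a bid of $0$ gives no more. Higher bids are worse for everyone, so this is an equilibrium. At $\eta=1$ it is the symmetric risk-neutral one. Therefore
\[
R^I=\int_0^{1-p^{n-1}}\big(1-G^{\,n-1+\eta}\big)\,db,\qquad R^{II}=\int_0^{1-p^{n-1}}\big(1-G^{\,n}\big)\,db .
\]
Since $p\le G\le1$, the ratio of the integrands converges uniformly to $(n-1+\eta)/n$ as $p\uparrow1$.
\end{proof}

Across these equilibria, the whole price distribution moves down as bidders $2,\dots,n$ become more risk averse. With three bidders, two of whom have utility $\sqrt x$, the seller can lose almost a third of her revenue.

Higher bids are still safer here, and that is what drives the reversal. Bidder $1$ can secure $p^{n-1}$ by bidding zero, and her indifference fixes her rivals' bid distribution. As the rivals become more risk averse, high bids appeal to them more. They remain willing to bid low only if low bids win more often, so bidder $1$ must bid less. The allocation stays efficient and no bidder's interim certainty equivalent changes, so the seller ends up paying the rivals' risk premia.

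The reversal does not depend on atoms or on the choice of equilibrium.

\begin{proposition}\label{prop:smooth}
Let $n=2$, $r=0$ and $p,\eta\in(0,1)$. Let bidder $1$ be risk neutral, and let bidder $2$ have a known utility that equals $x^\eta$ on $[p/2,1]$. Take atomless distributions with support $[0,1]$ that converge weakly to the two-point distribution above, and any equilibrium for each.\footnote{If $u_2$ is concave on $\mathbb R$ and the distributions have continuous positive densities, pure equilibria exist by \citet{renyzamir}.} Then
\[
\limsup R^I\ \le\ \int_0^{1-p}\big(1-G^{1+\eta}\big)\,db\ <\ (1-p)^2=\lim R^{II}.
\]
\end{proposition}

The proof is in Appendix~\ref{a:smooth}. For $p=\eta=1/2$, the two sides of the strict inequality are about $0.207$ and $0.25$.

\section{Equilibrium Analysis: Private Risk Attitudes}\label{sec:private}

When risk attitudes are private, a very risk-averse type of a bidder may bid more than a nearly risk-neutral type with a higher value. Parts (ii) and (iii) of Proposition~\ref{prop:content} are then unavailable, and we have only the last statement of Corollary~\ref{cor:ineq}. That statement suffices under a stronger condition on $F$.

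\begin{theorem}\label{thm:private}
Let risk attitudes be private, and let $F$ be concave on $[r,\bar v]$. Then $R^I\ge R^{II}$ in every equilibrium.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:private}.
\end{proof}

The condition asks that the density be nonincreasing above the reserve. It holds for uniform values at every reserve, and for any unimodal density when the reserve is at or above the mode. In these cases the seller can choose between the formats knowing nothing about risk attitudes except that they are independent across bidders and that no bidder is risk loving. Unlike the ranking of \citet{chegale}, Theorem~\ref{thm:private} restricts $F$ but requires symmetry neither of risk attitudes nor of play. Proposition~\ref{prop:example} shows that one cannot dispense with both symmetry and a restriction on $F$.

Our conditions on $F$ are sufficient, and we do not claim that they are necessary. We do not know whether convexity of $1/F$ suffices with private risk attitudes, or whether Theorem~\ref{thm:main} extends to benchmarks outside the CRRA family.

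\appendix

\section{Omitted Proofs}

\subsection{Proposition~\ref{prop:content} Proof}\label{a:content}

\begin{proof}
(i) Take a type of bidder $i$ with $Y_i=y$ who is playing a best response, and let
\[
\pi_y(t)\coloneqq W_i(t)\,u_i\big((y-b(t))_+\big).
\]
A bid slightly above $b(t)$ wins with probability at least $W_i(t)$, and abstention yields zero. So her equilibrium payoff is at least $\max\pi_y$. If the payoff is zero, then $\pi_y\equiv0$.

If the payoff is positive, she bids less than $y$. Her winning probability is the average of $W_i$ over the positions that correspond to her bid. As she gains nothing by bidding slightly more, $W_i$ is constant over these positions, and her payoff is $\pi_y(\tau_i)$. In both cases $\tau_i$ maximizes $\pi_y$, which proves (i).

(ii) Let $(y,s)$ and $(y',s')$ be best-responding realizations of $(Y_i,\tau_i)$ with $s'\le s$. We show that $y'$ is content at $s$. If $y'\le y$, this follows from Lemma~\ref{lem:content}(ii). If $\pi_{y'}\equiv0$, it is trivial. If $b(s')=b(s)$, then $s$ also maximizes $\pi_{y'}$.

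In the remaining case, $y'>y$, $\pi_{y'}(s')>0$ and $b(s')<b(s)$. Type $y$ then wins with probability at least $W_i(s')>0$, so $y\ge b(s)>b(s')$. Thus $\pi_y(s)\ge\pi_y(s')>0$. By \eqref{eq:sc}, $\pi_{y'}(s)>\pi_{y'}(s')$, which is impossible.

So $Y_i$ is content at $s$ almost surely on the event $\{\tau_i\le s\}$. This event has probability $q_i(s)$. If $q_i(s)>0$, the essential supremum of $Y_i$ on it is at least $v(q_i(s))$, which is therefore content at $s$ by Lemma~\ref{lem:content}. If $q_i(s)=0$, then $v(q_i(s))=0$, which is content everywhere.

Best-response positions are dense in $\operatorname{supp}dq_i$. Also, $v$ is lower semicontinuous, being nondecreasing and left-continuous. Parts (ii) and (iii) of Lemma~\ref{lem:content} therefore extend the conclusion to all of $K_i$.

(iii) For $m>0$, some $q_i$ first reaches $m$ at $s_m$, so $s_m\in K_i$. By (ii) and Lemma~\ref{lem:content}(i), $v(m)$ is $u$-content at position $s_m$ of $(b,W_i)$. Since $W\le W_i$, with equality at $s_m$, the same holds for $(b,W)$. The positions $s_m$ are dense in $\operatorname{supp}dM$, and we pass to the limit as before.
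\end{proof}

\subsection{Theorem~\ref{thm:main} Proof}\label{a:main}

\begin{proof}
Put $k\coloneqq1/\rho$, so that $a=k(n-1)$. The convex function $1/F$ is continuous and strictly decreasing on $(r,\bar v]$. Inverting it shows that $y\mapsto v(1/y)$ is convex on $[1,\infty)$, and hence that
\[
q\mapsto q\,v(q)\quad\text{is convex on }[0,1].
\]
Moreover, $v$ is continuous, and it is strictly increasing on $[F(r),1]$.

Let $t_0$ be the last position at which $H=0$, so that $W=0$ on $[0,t_0]$. Set $\theta\coloneqq H/M^n$ on $(t_0,T]$ and $\theta\coloneqq0$ on $[0,t_0]$, and write $\theta_m\coloneqq\theta(s_m)$. Then $W^k=M^a\theta^k$. For $x\in(0,1]$, define
\[
\kappa(x)\coloneqq\int_x^1m^{a-n-1}\,dm,\qquad
\mu(x)\coloneqq\int_x^1y^{-k}\,dy,\qquad
D(x)\coloneqq\int_x^1\mu(y)\,dy^k .
\]
Integration by parts gives $D(x)=1-x-x^k\mu(x)$. Since $0\le x^k\mu(x)\le x\log(1/x)$, the function $D$ extends continuously with $D(0)=1$. It is positive on $[0,1)$, and $D(1)=0$.

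The first claim splits revenue into two terms.

\begin{claim}\label{cl:split}
$\displaystyle\int_0^Tb\,dH=\int_{t_0}^T\kappa(M)\,\big(nH\,db+ab\,dH\big)+\int_{t_0}^T\mu(\theta)\,d(bW^k).$
\end{claim}

\begin{proof}
Let $A\coloneqq n\kappa(M)H+\mu(\theta)W^k$, which is locally Lipschitz on $(t_0,T]$. We have
\[
M^a\,d\theta=M^{a-n}\,dH-nM^{a-n-1}H\,dM\qquad\text{and}\qquad(a-n)\kappa(M)=1-M^{a-n}.
\]
Therefore
\begin{align*}
dA&=n\kappa(M)\,dH-nM^{a-n-1}H\,dM+\mu(\theta)\,dW^k-M^a\,d\theta\\
&=\big(a\kappa(M)-1\big)\,dH+\mu(\theta)\,dW^k,
\end{align*}
and so
\[
d(Ab)=\kappa(M)\,\big(nH\,db+ab\,dH\big)+\mu(\theta)\,d(bW^k)-b\,dH .
\]
It remains to show that $A$ vanishes at both ends. Clearly $A(T)=0$. As $t\downarrow t_0$,
\[
\kappa(M)H=\int_M^1m^{a-1}\frac{H}{m^n}\,dm\to0
\]
by dominated convergence, because $H\le m^n$ for $m\ge M$. Also $\mu(\theta)W^k=M^a\theta^k\mu(\theta)\to0$, because either $M\to0$ or $\theta\to0$.
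\end{proof}

The next claim bounds the effect of misallocation. This is where convexity is used.

\begin{claim}\label{cl:alloc}
For every $m\in(0,1]$,
\[
\sum_i\int_0^{s_m}q_i\,v(q_i)\,dW_i\ \ge\ (n-1)\Big[\int_0^mv(x)\,dx^n-m^nv(m)(1-\theta_m)\Big].
\]
\end{claim}

\begin{proof}
The function $\omega(x)\coloneqq x\,(v(m)-v(x))$ is continuous, concave and nonnegative on $[0,m]$, and it vanishes at both ends. Let $\Gamma$ be the path that follows $(q_1,\dots,q_n)$ until $s_m$ and then moves in a straight line to $(m,\dots,m)$. Every coordinate is nondecreasing along $\Gamma$. Keeping the notation $W_i=\prod_{j\ne i}q_j$, define a measure on $[0,m]$ by
\[
\nu(E)\coloneqq\sum_i\int_\Gamma\mathbf 1\{q_i\in E\}\,W_i\,dq_i .
\]
Its total mass is $m^n$, and
\[
\nu([0,x])\ \ge\ \int_\Gamma d\Big(\prod_i\min\{q_i,x\}\Big)=x^n .
\]
As $-\omega'$ is nondecreasing, integration by parts gives
\begin{align*}
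\sum_i\int_0^{s_m}\omega(q_i)\,dW_i
&\le\sum_i\int_\Gamma\omega(q_i)\,dW_i=\int_0^m(-\omega')\,d\nu\\
&\le\int_0^m(-\omega'(x))\,dx^n=(n-1)\int_0^m\big(v(m)-v(x)\big)\,dx^n .
\end{align*}
Substitute $\sum_i\int_0^{s_m}q_i\,dW_i=(n-1)H(s_m)=(n-1)m^n\theta_m$ on the left and rearrange.
\end{proof}

We now bound the two terms in Claim~\ref{cl:split}.

\begin{claim}\label{cl:first}
$\displaystyle\int_{t_0}^T\kappa(M)\,\big(nH\,db+ab\,dH\big)\ \ge\ \int_0^1\beta_\rho(q)\,dq^n-\int_0^1v(m)(1-\theta_m)\,dm^a.$
\end{claim}

\begin{proof}
Integrate \eqref{eq:each} over $s\in[0,t]$ against $dq_i(s)^k$, which is concentrated on $K_i$. For every $t$, this yields
\[
0\le\int_0^tq_i^k\,\big[d(bW_i^k)-v(q_i)\,dW_i^k\big]
=\int_0^tH^{k-1}\big[H\,db-k\,(v(q_i)-b)\,q_i\,dW_i\big].
\]
By integration by parts, these inequalities are preserved if we multiply the integrand by the positive, nonincreasing function $\max\{H,\varepsilon\}^{1-k}$. Let $\varepsilon\downarrow0$, and note that $H\,db$ and $q_i\,dW_i$ vanish on $[0,t_0]$. Dominated convergence gives
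\[
\int_0^t\big[H\,db-k\,(v(q_i)-b)\,q_i\,dW_i\big]\ \ge\ 0 .
\]
Sum over $i$, set $t=s_m$ and apply Claim~\ref{cl:alloc}:
\[
\int_0^{s_m}\big(nH\,db+ab\,dH\big)\ \ge\ a\Big[\int_0^mv(x)\,dx^n-m^nv(m)(1-\theta_m)\Big].
\]
Multiply by $m^{a-n-1}$ and integrate over $m\in(0,1]$. By Tonelli's theorem, the left side becomes the left side of the claim. The first term on the right becomes
\[
\int_0^1m^{-n}\int_0^mv(x)\,dx^n\,dm^a=\int_0^1\!\!\int_0^1v(mq)\,dq^n\,dm^a=\int_0^1\beta_\rho(q)\,dq^n. \qedhere
\]
\end{proof}

\begin{claim}\label{cl:second}
$\displaystyle\int_{t_0}^T\mu(\theta)\,d(bW^k)\ \ge\ \int_0^1v(m)(1-\theta_m)\,dm^a+\int_0^1m^aD(\theta_m)\,dv(m).$
\end{claim}

\begin{proof}
For $y\in(0,1)$, the set $\{H<yM^n\}$ is a countable union of disjoint open intervals, with $H=yM^n$ at their endpoints. Each left endpoint lies in $K$. Otherwise $M$ would be constant near it, and the nondecreasing function $H$ could not fall below $yM^n$. Apply \eqref{eq:least} on each interval, sum, and integrate against $y^{-k}\,dy$. By Tonelli's theorem,
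\[
\int_{t_0}^T\mu(\theta)\,d(bW^k)\ \ge\ \int_{t_0}^Tv(M)\,\mu(\theta)\,dW^k .
\]
From $W^k=M^a\theta^k$ and the two expressions for $D$, we have on $(t_0,T]$
\[
\mu(\theta)\,dW^k=\theta^k\mu(\theta)\,dM^a-M^a\,dD(\theta)=(1-\theta)\,dM^a-d\big(M^aD(\theta)\big).
\]
The last expression vanishes on $[0,t_0]$, so we may integrate $v(M)$ against it over all of $[0,T]$. The function $M^aD(\theta)$ is continuous and is zero at $0$ and $T$. Integrating by parts and changing variables to $m=M(t)$ proves the claim.
\end{proof}

Claims~\ref{cl:split}, \ref{cl:first} and \ref{cl:second} together give
\[\tag{A1}\label{eq:final}
\int_0^Tb\,dH\ \ge\ \int_0^1\beta_\rho(q)\,dq^n+\int_0^1m^aD(\theta_m)\,dv(m).
\]
The last term is nonnegative, so \eqref{eq:rev} yields $R^I\ge R(\beta_\rho)$.

Suppose that equality holds. By \eqref{eq:final}, $\theta_m=1$ for a dense set of $m\in(F(r),1)$. At each such $s_m$, every $q_i$ equals $m$. By monotonicity, $q_1=\dots=q_n=M$ whenever $M>F(r)$.

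For $m>F(r)$, \eqref{eq:least} with $s=0$ and the bound $M\ge W^{1/(n-1)}$ then give $b(s_m)\ge\beta_\rho(m)$. Equality of revenues forces $b(s_m)=\beta_\rho(m)$ for almost every $m\in(F(r),1)$, and hence for every such $m$ by monotonicity and the continuity of $\beta_\rho$.

Fix one such $m$, and let $y\coloneqq v(m)-\beta_\rho(m)>0$. By Proposition~\ref{prop:content}(ii), the right derivative of
\[
x\mapsto\log\big[x^{n-1}u_i\big(v(m)-\beta_\rho(x)\big)\big]
\]
at $x=m$ is nonpositive. Write $u_i(x)=\phi_i(x^\rho)$ and use $\beta_\rho'(m)=ay/m$. The derivative equals
\[
\frac{n-1}{m}\left(1-\frac{y^\rho\,\phi_{i,-}'(y^\rho)}{\phi_i(y^\rho)}\right),
\]
where $\phi_{i,-}'$ is the left derivative. This is positive if $\phi_i$ is strictly concave. So equality is impossible in that case.
\end{proof}

\subsection{Theorem~\ref{thm:onebid} Proof}\label{a:onebid}

\begin{proof}
Let $z\coloneqq W^{1/(n-1)}\le M$.

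\begin{claim}\label{cl:point}
$b(t)\ge\beta(z(t))$ for all $t$.
\end{claim}

\begin{proof}
Suppose not. The function $\beta(z)-b$ is continuous and starts at zero, so for some $\varepsilon>0$ there is a first position $t$ at which it equals $\varepsilon$. Put $q\coloneqq z(t)$ and $c\coloneqq v(q)-\varepsilon$. Since $\beta(q)>0$, we have $q>0$ and $c-b(t)=v(q)-\beta(q)>0$.

By left-continuity, choose $m\in(0,q)$ with $v(m)\ge c$. Then $s\coloneqq s_m<t$, because $M(t)\ge q>m$. By Proposition~\ref{prop:content}(iii) and Lemma~\ref{lem:content}(ii),
\[
z(s)^{n-1}u\big(c-b(s)\big)\ \ge\ q^{n-1}u\big(v(q)-\beta(q)\big)\ >\ 0 .
\]
In particular, $z(s)>0$. The choice of $t$ implies $c-b(s)<v(q)-\beta(z(s))$. Hence
\[
z(s)^{n-1}u\big(v(q)-\beta(z(s))\big)\ >\ q^{n-1}u\big(v(q)-\beta(q)\big),
\]
which contradicts \eqref{eq:bench}.
\end{proof}

Fix $y\ge0$, and let $t$ be the last position with $b(t)\le y$. The price is at most $r+y$ with probability $H(t)\le z(t)^{n-1}$. By Claim~\ref{cl:point}, $\beta(z(t))\le y$, so a benchmark bid is at most $r+y$ with probability at least $z(t)$. For thresholds below $r$, it suffices that the good goes unsold with probability at most $F(r)^n\le F(r)^{n-1}$. This proves stochastic dominance.

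Finally, delete one of $n$ independent benchmark bids at random. Whatever their realization, a highest bid survives with probability at least $1-1/n$. So the expected maximum of the remaining bids is at least $(1-1/n)R(\beta)$.
\end{proof}

\subsection{Proposition~\ref{prop:smooth} Proof}\label{a:smooth}

\begin{proof}
Fix an atomless $F$ with support $[0,1]$ and an equilibrium. Let $\underline b$ and $\bar b$ be the endpoints of the support of the price. We first verify two standard facts.

First, $\underline b=0$. Otherwise, since types below $\underline b$ never bid above it, $G_i(\underline b)>0$ for both $i$. Some bidder has $G_i(\underline b-)=0$. Her types below $\underline b$ must bid exactly $\underline b$, and they win at a loss with positive probability, a contradiction. It follows that every positive bid wins with positive probability, that no one bids above her value, and that $G_i\ge F$.

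Second, each bidder bids with positive probability in every open subinterval of $(0,\bar b)$. If one bidder avoids such an interval then so does the other, who could lower any bid in it at no cost. Let $b'$ be the upper end of the maximal common gap that contains it. The bidders cannot both have atoms at $b'$, as almost all tied types would bid slightly more. So some bidder has $b'$ in her support while her rival has no atom there. Her bids at or just above $b'$ are then worse than a bid inside the gap, a contradiction.

Now fix a small $\varepsilon>0$ and let $p_\varepsilon\coloneqq(1-\varepsilon)F(\varepsilon)$. If bidder $1$ optimally bids $b>\varepsilon$ with value $y\le1$, then $G_2(b)(y-b)\ge G_2(\varepsilon)(y-\varepsilon)$. This remains true when $y$ is raised to $1$. By the second fact and right-continuity,
\[
G_2(b)\ \ge\ \frac{p_\varepsilon}{1-b}\quad\text{for all }b\in(\varepsilon,\bar b),\qquad\text{and so}\qquad\bar b\le1-p_\varepsilon .
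\]

Fix $b\in(0,1-p)$. For $\varepsilon$ small and $F$ far enough along the sequence, we have $\varepsilon<b$, $p_\varepsilon-\varepsilon>p/2$ and $p_\varepsilon/(1-b)>F(1-\varepsilon)$. If $b\ge\bar b$, then $G_1(b)G_2(b)=1$. If $b<\bar b$, the last position $s$ with bid $b$ lies in $K_2$, and $v(q_2(s))\ge1-\varepsilon$. Proposition~\ref{prop:content}(ii) and Lemma~\ref{lem:content}(ii) then give
\[
G_1(b)\,(1-\varepsilon-b)^\eta\ \ge\ (1-\varepsilon-\bar b)^\eta\ \ge\ (p_\varepsilon-\varepsilon)^\eta .
\]
Take limits along the sequence, and then let $\varepsilon\downarrow0$. We obtain $\liminf G_1(b)G_2(b)\ge G(b)^{1+\eta}$ for $0<b<1-p$, and $\limsup\bar b\le1-p$. Fatou's lemma applied to $R^I=1-\int_0^1G_1G_2\,db$ gives the bound. The second-price revenue converges because $\min\{V_1,V_2\}$ is bounded and continuous.
\end{proof}

\subsection{Theorem~\ref{thm:private} Proof}\label{a:private}

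\begin{proof}
Let $B(x)\coloneqq nx^{n-1}-(n-1)x^n$ be the distribution function of the second highest of $n$ uniform draws. By \eqref{eq:rev}, it suffices to show that $\int_0^Tb\,dH\ge\int_0^1v\,dB$.

Let $z_i\coloneqq W_i^{1/(n-1)}$. Then $H=\prod_iz_i\le\frac1n\sum_iz_i^n$, by the inequality of arithmetic and geometric means. Therefore
\[
\int_0^Tb\,dH=\int_0^T(1-H)\,db\ \ge\ \frac1n\sum_i\int_0^T(1-z_i^n)\,db=\sum_i\int_0^TbW_i\,dz_i .
\]
Corollary~\ref{cor:ineq} gives $b(t)W_i(t)\ge\int_0^tv(q_i)\,dW_i$. Substituting and changing the order of integration,
\[\tag{A2}\label{eq:priv}
\int_0^Tb\,dH\ \ge\ \sum_i\int_0^Tv(q_i)(1-z_i)\,dW_i=\frac1n\sum_i\int_0^Tv(q_i)\,dB(z_i).
\]

Because $F$ is concave on $[r,\bar v]$, the function $v$ is continuous, nondecreasing and convex, with $v(0)=0$. It is thus an integral of the functions $(q-c)_+$ against a positive measure over $c\in[0,1)$. The theorem follows from \eqref{eq:priv}, Tonelli's theorem and the next claim.

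\begin{claim}
For every $c\in[0,1)$, $\displaystyle\ \frac1n\sum_i\int_0^T(q_i-c)_+\,dB(z_i)\ \ge\ \int_c^1(x-c)\,dB(x)$.
\end{claim}

By continuity, we may take $c>0$. Let $\tilde q_i\coloneqq\max\{q_i,c\}$, and define $\tilde z_i$ and $\tilde H$ from $\tilde q$ as $z_i$ and $H$ are defined from $q$. Since $\tilde z_i\ge z_i$, two integrations by parts give
\begin{align*}
\int_0^T(q_i-c)_+\,dB(z_i)&=\int_0^T\big(1-B(z_i)\big)\,d\tilde q_i\\
&\ge\int_0^T\big(1-B(\tilde z_i)\big)\,d\tilde q_i=\int_0^T(\tilde q_i-c)\,dB(\tilde z_i).
\end{align*}
Each $\tilde z_i$ rises from $c$ to $1$, and so does their average $\zeta$. Using $B'(x)=n(n-1)x^{n-2}(1-x)$ and $\tilde q_i\tilde z_i^{\,n-1}=\tilde H=\prod_j\tilde z_j$, we get
\[
\frac1n\sum_i\tilde q_i\,dB(\tilde z_i)=(n-1)\tilde H\sum_i\Big(\frac{d\tilde z_i}{\tilde z_i}-d\tilde z_i\Big)=(n-1)\big(d\tilde H-n\tilde H\,d\zeta\big).
\]
Since $\tilde H\le\zeta^n$, the integral of this expression is at least
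\[
(n-1)\Big(1-c^n-n\int_c^1x^n\,dx\Big)=\int_c^1x\,dB(x).
\]
Subtracting $c\,(1-B(c))$ proves the claim, and with it the theorem.
\end{proof}

\end{document}
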